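# HOW OFTEN ARE MULTIPLIER RELAXATIONS EXACT?

Claude

*Autonomous unpublished manuscript*

**A cube-root law for full complex blocks**

**Abstract:** The standard multiplier relaxation for robust performance is exact for every plant with at most three full complex blocks, and it can fail with four. We determine what happens for large random plants. For an $n\times n$ complex Gaussian matrix with $m$ full blocks of equal size, the probability of exactness tends to one if $m/n^{1/3}\to0$ and to zero if $m/n^{1/3}\to\infty$. If $m/n^{1/3}\to\tau$, it tends to the probability that the first gap of the Airy point process exceeds $2^{2/3}\tau/3$. Above the threshold the relative conservatism is of order $m/n$, for arbitrary block sizes. The limit law follows from a sharp criterion for the rank of the dual certificates. This criterion applies to matrices with Haar distributed singular vectors, provided that the singular values do not cluster at the largest one and that all blocks are large compared with $m$.

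**Keywords:** Robust performance, structured singular value, relaxation analysis, random matrices, phase transition

## 1. INTRODUCTION

Robust performance against structured uncertainties is hard to verify (Toker and Özbay, 1995), and it is routinely tested through multiplier relaxations. These are exact for all plants only for very small block structures (Packard and Doyle, 1993; Meinsma *et al.*, 1997), and their worst-case conservatism is unbounded (Treil, 2000). Scherer (2003) reported that they are nevertheless frequently exact in practice. He showed, for a wide class of uncertainties, that a dual certificate of rank one proves exactness for the instance at hand. This test is applied after the relaxation has been solved. It leaves open how often it succeeds, and which property of the plant makes it succeed.

We answer both questions for full complex blocks and large plants with randomly oriented input and output directions. Suppose that the plant has size $n$ and that there are $m$ blocks. Under the hypotheses of Theorem 1, exactness is decided by comparing the relative gap between the two largest squared singular values with an explicit multiple of $m/n$. The same theorem determines the rank of the certificates and the size of the relaxation gap. For Gaussian plants the spectral gap is of order $n^{-2/3}$. Hence the three blocks of the worst-case theory are replaced by about $n^{1/3}$ blocks, and Theorem 3 gives the limit law of the transition. Exactness always means equality of the structured singular value and its upper bound, not merely that their ratio tends to one.

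Random semidefinite relaxations have been studied in other models. Amelunxen and Bürgisser (2015) express the rank distribution of semidefinite programs with independent Gaussian data through integrals of Mehta type. Burer and Ye (2020) prove exactness for a class of random quadratic programs with many more variables than constraints. Zhong and Boumal (2018) do so for phase synchronization with a planted signal. In our problem there is no planted signal, and all constraints are built from the same matrix. We are not aware of an earlier threshold or limit law for the exactness of the structured singular value bound.

## 2. ROBUST PERFORMANCE ANALYSIS WITH FULL BLOCKS

Let $H\in\mathbb C^{n\times n}$ be the response of a generalized plant at one frequency. Let $E_1,\dots,E_m$ be the coordinate projections onto blocks of sizes $n_1,\dots,n_m$, with $\sum_kE_k=I$. The first $m-1$ channels are closed by full complex uncertainties of norm at most $1/\gamma$. We require well-posedness and a gain smaller than $\gamma$ in the last channel. By the main loop theorem (Packard and Doyle, 1993) this holds iff $\mu<\gamma$, where

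$$\mu=\max\{\gamma\ge0:\ \text{some }w\ne0\text{ satisfies }\|E_kHw\|\ge\gamma\|E_kw\|\text{ for all }k\}.$$

The multiplier relaxation asks for

$$P=\sum_kp_kE_k\ge0\quad\text{with}\quad H^*PH-\gamma^2P<0. \tag{1}$$

It is feasible iff $\nu<\gamma$, where $\nu=\inf\|P^{1/2}HP^{-1/2}\|$ over all $P>0$ of this structure. We call the relaxation *exact* if $\mu=\nu$.

A *certificate at level* $\gamma$ is a nonzero $W\ge0$ with

$$\operatorname{Tr}E_k(HWH^*-\gamma^2W)\ge0,\qquad k=1,\dots,m. \tag{2}$$

By separation, such a $W$ exists iff (1) is infeasible. The same alternative holds if the strict inequality in (1) is restricted to a subspace and the range of $W$ is confined to that subspace. Thus $\nu$ is the largest level with a certificate, and $\mu$ is the largest level with a certificate of rank one. Certificates at level $\nu$ are called *optimal*. The relaxation is exact iff one of them has rank one.

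**Random plants.** Let

$$H=U\Sigma V^*,\qquad \Sigma=\operatorname{diag}(\sigma_j),\qquad 1=\sigma_1\ge\dots\ge\sigma_n\ge0,$$

with deterministic $\Sigma$ and independent Haar unitary matrices $U,V$. Both $\Sigma$ and the block structure depend on $n$, and $n\to\infty$. Put

$$\varepsilon=\frac mn,\qquad \pi_k=\frac{n_k}n,\qquad d_j=1-\sigma_j^2,\qquad D=\operatorname{diag}(d_j).$$

We exclude clustering at the largest singular value by assuming

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}a_n(\delta)=0,\qquad a_n(\delta)=\frac1n\sum_{j\ge2,\ d_j\le\delta}\frac1{d_j+\varepsilon}. \tag{A}$$

Some such hypothesis is needed, since $\mu=\nu=1$ for unitary $H$ and every block structure. Define

$$\chi=\frac1n\sum_{j\ge2}\frac{1+\sigma_j^2}{d_j+\varepsilon},\qquad s=\frac{m}{n\chi},\qquad g_r=\sum_{j\le r}(\sigma_j^2-\sigma_{r+1}^2).$$

We have $\chi\ge1/4$, and (A) implies that $\chi$ is bounded. Hence $s$ is of order $\varepsilon$. Finally, define a level $\ell\in(0,s]$, weights $y_j$ and a value $\varphi$ by

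$$\sum_j(\ell-d_j)_+=s,\qquad y_j=\frac{(\ell-d_j)_+}{s},\qquad \varphi=\sum_jd_jy_j+\frac s2\sum_jy_j^2 .$$

These weights minimize the last expression over the unit simplex. Moreover

$$0\le\varphi=\ell-\frac s2\sum_jy_j^2\le\frac s2. \tag{3}$$

We write w.h.p. for "with probability tending to one". The symbols $o_P$ and $O_P$ have their usual meaning and refer to the spectral norm for matrices. Unless stated otherwise, $c,C>0$ are absolute constants that may change from line to line.

## 3. HOW OFTEN ARE RELAXATIONS EXACT?

**Theorem 1.** Suppose that (A) holds and that $\min_kn_k/m\to\infty$. Fix $r\ge1$.

- If $\liminf g_r/s>1$, then w.h.p. every optimal certificate has rank at most $r$.
- If $\limsup g_r/s<1$, then w.h.p. every optimal certificate has rank larger than $r$.
- If $m\to\infty$, then $\mu^2=1-s/2+o_P(\varepsilon)$ and $\nu^2=1-\varphi+o_P(\varepsilon)$.

For $r=1$ this locates the transition from exactness to conservatism at $\sigma_1^2-\sigma_2^2=m/(n\chi)$.

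**Proof.** The hypotheses imply $\varepsilon\to0$. By passing to subsequences we can assume that $m$ is bounded or tends to infinity.

*Step 1: Reduction to the leading singular values.* By (A) we have $a_n(\sqrt\varepsilon)\to0$. Set

$$h_n=\min\{\varepsilon^{-1/2},\,a_n(\sqrt\varepsilon)^{-1/2}\}\to\infty,\qquad K=\#\{j:\ d_j\le h_n\varepsilon\}.$$

Then

$$d_K\le\sqrt\varepsilon,\qquad K-1\le(h_n+1)\,a_n(\sqrt\varepsilon)\,m=o(m). \tag{4}$$

Partition $U=(U_1\ U_2)$, $V=(V_1\ V_2)$, $\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_2)$ and $D=\operatorname{diag}(D_1,D_2)$ after the first $K$ indices.

Let $\mathcal T$ be the real space of all $T=\sum_kt_kE_k$ with trace zero. We give it the Euclidean norm $|T|=(\sum_k\pi_kt_k^2)^{1/2}$. Up to a positive factor, every nonzero multiplier equals $I+T$ with $T\in\mathcal T$. For $\gamma^2=1-\theta$, congruence with $V$ turns the matrix in (1) into

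$$Q(T,\theta)=\theta I-D+\Sigma U^*TU\Sigma-(1-\theta)V^*TV .$$

Fix $L\ge3$ and let $\mathcal B=\{(T,\theta):|T|\le L\sqrt\varepsilon,\ 0\le\theta\le L\varepsilon\}$. On $\mathcal B$ we have

$$\|T\|\le L\,(m/\min_kn_k)^{1/2}=o(1), \tag{5}$$

so that $I+T>0$ for large $n$. Define

$$\mathcal A(T)=U_1^*TU_1-V_1^*TV_1,$$

and let $\mathcal A^*$ be its adjoint, which maps Hermitian $K\times K$ matrices into $\mathcal T$. By Lemma 5, w.h.p. the lower right block of $Q$ is negative definite on all of $\mathcal B$. The same lemma shows that the Schur complement of this block satisfies

$$S(T,\theta)=(\theta+\chi|T|^2)I-D_1+\mathcal A(T)+o_P(\varepsilon) \tag{6}$$

uniformly on $\mathcal B$.

*Step 2: Localization of the multipliers.* Let $J$ be either $\{1,\dots,n\}$ or $\{1,K+1,\dots,n\}$. Let $Q_J$ be the corresponding principal submatrix and put

$$\mathcal F_J=\{(T,\theta):\ I+T\ge0,\ \ 0\le\theta\le1,\ \ Q_J(T,\theta)\le0\}.$$

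This compact set contains $(0,0)$. Together with $(T,\theta)$ it contains $(T,u\theta)$ and $(uT,0)$ for all $u\in[0,1]$.

Let $M=|\mathcal A^*(e_1e_1^*)|/\sqrt\varepsilon$. The moment formula (14) below gives $\mathbb EM^2\le2$. On $\mathcal F_J\cap\mathcal B$, (6) yields

$$0\ge e_1^*S(T,\theta)e_1\ge\theta-M\sqrt\varepsilon\,|T|+\chi|T|^2-o_P(\varepsilon). \tag{7}$$

If $L\ge\max\{8M,2M^2\}$, this excludes both $|T|=L\sqrt\varepsilon$ and $\theta=L\varepsilon$. By shrinking first $T$ and then $\theta$ we infer $\mathcal F_J\subset\mathcal B$. The exceptional probability is $O(1/L)+o(1)$. Since $L$ is arbitrary and does not occur in the theorem, we may work on the event that this inclusion holds.

Let $(T_J,\theta_J)$ maximize $\theta$ over $\mathcal F_J$. No multiplier makes $Q_J$ negative definite at $\theta_J$, since $\theta$ could then be increased. Hence there is a certificate $W$ at level $\sqrt{1-\theta_J}$ with $V^*WV$ supported on $J$. For every such certificate, (2) gives $\operatorname{Tr}V^*WVQ(T_J,\theta_J)\ge0$. Its nonzero block therefore has its range in the kernel of $Q_J(T_J,\theta_J)\le0$, and

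$$\operatorname{rank}W\le\dim\ker Q_J(T_J,\theta_J). \tag{8}$$

For the full index set we denote the maximizer by $(T_*,\theta_*)$. Since all multipliers in $\mathcal B$ are positive definite, $\nu^2=1-\theta_*$.

If $m$ is bounded, (4) gives $K=1$ for large $n$. Then $g_r/s\to\infty$, and (8) shows that all optimal certificates have rank one. This settles the bounded case, and from now on $m\to\infty$.

*Step 3: The optimal multiplier.* Call $Y\ge0$ a density if $\operatorname{Tr}Y=1$. By Lemma 6,

$$\mathcal A\mathcal A^*(Y)=2\varepsilon Y+o_P(\varepsilon)$$

uniformly over all $K\times K$ densities. In particular $M^2=2+o_P(1)$, and w.h.p. $\|\mathcal A(T)\|\le2\sqrt\varepsilon\,|T|$ for all $T$. For $T_Y=-\mathcal A^*(Y)/(2\chi)$ we obtain

$$\mathcal A(T_Y)=-sY+o_P(\varepsilon),\qquad \chi|T_Y|^2=\frac s2\operatorname{Tr}Y^2+o_P(\varepsilon), \tag{9}$$

and w.h.p. $|T_Y|\le3\sqrt\varepsilon$. Abbreviate $\Phi(Y)=\operatorname{Tr}D_1Y+\frac s2\operatorname{Tr}Y^2$. Completing the square in (6) leads to

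$$\operatorname{Tr}YS(T,\theta)=\theta-\Phi(Y)+\chi|T-T_Y|^2+o_P(\varepsilon), \tag{10}$$

uniformly in $Y$ and on $\mathcal B$.

Since $\ell\le4\varepsilon$, the matrix $Y_0=\operatorname{diag}(y_1,\dots,y_K)$ is a density for large $n$, and $\Phi(Y_0)=\varphi$. By (3), (6) and (9),

$$S(T_{Y_0},\theta)=(\theta-\varphi)I-\operatorname{diag}\big((d_j-\ell)_+\big)_{j\le K}+o_P(\varepsilon).$$

Together with $\theta_*\ge0$ this gives $\theta_*\ge\varphi-o_P(\varepsilon)$. On the other hand, $S(T_*,\theta_*)\le0$ and (10) imply

$$\theta_*+\chi|T_*-T_{Y_0}|^2\le\varphi+o_P(\varepsilon).$$

This proves the formula for $\nu^2$, and it shows $|T_*-T_{Y_0}|=o_P(\sqrt\varepsilon)$. Using (6) once more we get

$$S(T_*,\theta_*)=-\operatorname{diag}\big((d_j-\ell)_+\big)_{j\le K}+o_P(\varepsilon). \tag{11}$$

The increasing function $x\mapsto\sum_j(x-d_j)_+$ equals $s$ at $\ell$ and $g_r$ at $d_{r+1}$. To the left of $d_{r+1}$ its slope is at most $r$. Hence $g_r\ge(1+\eta)s$ with fixed $\eta>0$ implies $d_{r+1}-\ell\ge\eta s/r$. By (11), the kernel of $S(T_*,\theta_*)$ then has dimension at most $r$ w.h.p. The kernel of $Q(T_*,\theta_*)$ has the same dimension, so (8) proves the first item.

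*Step 4: Certificates of small rank.* Let $W$ be any certificate at a level $\sqrt{1-\theta}$ with $0\le\theta\le L\varepsilon$. Let $Y$ be the upper left $K\times K$ block of $V^*WV$. We have $\operatorname{Tr}V^*WVQ(T,\theta)\ge0$ whenever $|T|\le L\sqrt\varepsilon$. Since the lower right block of $Q$ is negative definite, $Y\neq0$, and we scale $W$ so that $Y$ is a density. For the same reason $Q\le\operatorname{diag}(S,0)$. Choosing $T=T_Y$ in (10), we conclude

$$\Phi(Y)\le\theta+o_P(\varepsilon). \tag{12}$$

Since $D_1+sY_0\ge\ell I$, with equality on the range of $Y_0$, we also have

$$\Phi(Y)\ge\varphi+\frac s2\|Y-Y_0\|_F^2 .$$

Hence $\|Y-Y_0\|_F=o_P(1)$ uniformly over all optimal certificates. If one of them has rank at most $r$, comparison of eigenvalues gives $y_1+\dots+y_r=1-o_P(1)$ and $y_{r+1}=o_P(1)$. If $g_r<s$, however, then $\ell>d_{r+1}$ and

$$y_1+\dots+y_r=g_r/s+r\,y_{r+1}.$$

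These relations are incompatible with $\limsup g_r/s<1$. This proves the second item.

Finally take $J=\{1,K+1,\dots,n\}$. The kernel in (8) has dimension at most one, so $\mu^2\ge1-\theta_J$. By (7),

$$\theta_J\le\frac{M^2\varepsilon}{4\chi}+o_P(\varepsilon)=\frac s2+o_P(\varepsilon).$$

Conversely, apply (12) to a rank one certificate at level $\mu$. Then $\operatorname{Tr}Y^2=1$, and hence $1-\mu^2\ge s/2-o_P(\varepsilon)$. ∎

If $\sigma_2$ stays away from one, (A) is automatic and $g_1/s\to\infty$. For such plants the relaxation is exact w.h.p. as soon as $\min_kn_k/m\to\infty$.

On the conservative side we can drop the restriction on the block sizes. The next result includes the case of $n$ scalar blocks.

**Theorem 2.** Suppose that (A) holds and that $m\to\infty$. The block sizes are arbitrary.

- W.h.p. $1-C\varepsilon\le\mu\le1-c\varepsilon$, where $c>0$ depends only on the rate of convergence as $\delta\downarrow0$ in (A).
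- If $d_j/\varepsilon\to0$ for each fixed $j$ and $d_{\lceil\log^2n\rceil}\to0$, then $\nu=1-o_P(\varepsilon)$.

**Proof.**

• The lower bound is part of Lemma 7. For the upper bound define

$$f(p,q)=\Big(\sum_k(\|E_kp\|-\|E_kq\|)^2\Big)^{1/2},\qquad \bar f=\mathbb Ef(Ue_1,Ve_1).$$

We first bound $\bar f$ from below. Put $Z=\|E_kUe_1\|$ and $Z'=\|E_kVe_1\|$. By (14), Hölder's inequality and the concentration estimate (13),

$$\frac{2\pi_k(1-\pi_k)}{n+1}=\mathbb E(Z^2-Z'^2)^2\le\|Z-Z'\|_{L^2}\|Z-Z'\|_{L^4}\|Z+Z'\|_{L^8}^2\le\frac{C\pi_k}{\sqrt n}\|Z-Z'\|_{L^2}.$$

At most one $\pi_k$ exceeds $1/2$, so $\mathbb Ef(Ue_1,Ve_1)^2\ge c(m-1)/n$. The variance of $f(Ue_1,Ve_1)$ is $O(1/n)$. Thus $\bar f\ge c_0\sqrt\varepsilon$ for large $n$, with an absolute $c_0>0$.

Fix $\eta\in(0,1)$ and suppose $\mu^2\ge1-\eta\varepsilon$. There is a unit vector $x$ with $\|E_kU\Sigma x\|\ge\mu\|E_kVx\|$ for all $k$. Summing the squares gives $x^*Dx\le\eta\varepsilon$, and hence $\|x-\Sigma x\|^2\le\eta\varepsilon$. Expanding the square gives $f(U\Sigma x,Vx)^2\le2-2\mu\le2\eta\varepsilon$. Therefore

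$$f(Ux,Vx)\le3\sqrt{\eta\varepsilon}.$$

Now apply Lemma 4 with $R=D+\eta\varepsilon I$ and $u=m^{1/4}$. We have $x^*Rx\le2\eta\varepsilon$ and, for every $\delta>0$,

$$\frac\eta n\operatorname{Tr}R^{-1}\le\frac1m+a_n(\delta)+\frac\eta\delta .$$

Outside an event of probability $o(1)$ we obtain

$$f(Ux,Vx)\ge\sqrt\varepsilon\,\big[c_0-C(a_n(\delta)+\eta/\delta)^{1/2}-o(1)\big].$$

The two bounds contradict each other if first $\delta$ and then $\eta$ are chosen small enough.

• By passing to subsequences we can assume that $\varepsilon\to0$ or that $\varepsilon$ stays away from zero. In the first case, apply Lemma 7 with an arbitrarily large fixed $q$ and recall that $\nu\le1$.

In the second case let $U_1,V_1$ consist of the first $q=\lceil\log^2n\rceil$ columns of $U,V$. By (13) and a union bound, all rows of $U_1$ and $V_1$ have norm $(1+o_P(1))\sqrt{q/n}$, uniformly. For $W=V_1V_1^*$ we have $HWH^*\ge\sigma_q^2U_1U_1^*$. Hence $W$ is a certificate at a level $1-o_P(1)$. ∎

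## 4. GAUSSIAN PLANTS

Let $H$ now have independent circular complex Gaussian entries of mean zero and variance $1/n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $H^*H$. We use three known facts.

**(G1)** The empirical distribution of the $\lambda_j$ converges in probability to the law with density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$ (Marchenko and Pastur, 1967).

**(G2)** For each fixed $r$, the vector $\big(2^{-4/3}n^{2/3}(\lambda_j-4)\big)_{j\le r}$ converges in distribution to the largest points $\xi_1>\dots>\xi_r$ of the Airy point process with $\beta=2$. Their joint law has a density (see Soshnikov, 2002).

**(G3)** Let $\bar\lambda_j$ be the point with mass $j/n$ to its right under the law in (G1). For each $\zeta>0$, w.h.p. $|\lambda_j-\bar\lambda_j|\le n^{\zeta-2/3}j^{-1/3}$ for all $j\le n/2$ (Bloemendal *et al.*, 2014, Theorem 2.10).

**Theorem 3.** Let $H$ be Gaussian and put $\kappa=2^{2/3}/3$.

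- Suppose that $m/n^{1/3}\to\tau\in[0,\infty)$ and $\min_kn_k/m\to\infty$. Then
$$\mathbb P(\mu=\nu)\to\mathbb P(\xi_1-\xi_2>\kappa\tau).$$
More generally, the probability that there is an optimal certificate of rank at most $r$ tends to $\mathbb P\big(\sum_{j\le r}(\xi_j-\xi_{r+1})>\kappa\tau\big)$.

- Suppose that $m/n^{1/3}\to\infty$. Then, for arbitrary block sizes, w.h.p.
$$c\,\frac mn\le1-\frac\mu\nu\le C\,\frac mn .$$
If in addition $\min_kn_k/m\to\infty$, then $1-\mu/\nu=(1+o_P(1))\,m/(12n)$.

- For blocks of equal size, uniformly over all divisors $m$ of $n$,
$$\mathbb P(\mu=\nu)-\mathbb P\big(\xi_1-\xi_2>\kappa\,m/n^{1/3}\big)\to0 .$$

**Proof.** Conditionally on the $\lambda_j$, the matrix $H/\sqrt{\lambda_1}$ follows the model of Section 2 with $d_j=1-\lambda_j/\lambda_1$. By (G2),

$$n^{2/3}d_j\to2^{-2/3}(\xi_1-\xi_j)$$

in distribution, jointly for finitely many $j$.

We first verify (A). The indices $2\le j\le n^{1/10}$ contribute at most $n^{-9/10}/d_2=o_P(1)$ to $a_n(\delta)$. We have $4-\bar\lambda_j\ge c(j/n)^{2/3}$. Hence (G2), (G3) with $\zeta=1/100$ and monotonicity show that w.h.p. $d_j\ge c(j/n)^{2/3}$ for all $j>n^{1/10}$. Summation gives

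$$a_n(\delta)\le C\sqrt\delta+o_P(1),$$

uniformly in $\delta$ and $m$. If $\varepsilon\to0$, this bound and (G1) imply that, in probability,

$$\chi\to\frac1{2\pi}\int_0^4\frac{4+x}{4-x}\sqrt{\frac{4-x}{x}}\,dx=3 .$$

Every subsequence has a further subsequence along which these convergences in probability hold almost surely. Along it we can apply Theorems 1 and 2 conditionally and then take expectations.

• If $\tau>0$, then $g_r/s$ converges in distribution to $\sum_{j\le r}(\xi_j-\xi_{r+1})/(\kappa\tau)$, which has no atom at one. If $\tau=0$, it tends to infinity in probability. For each $\eta>0$, Theorem 1 decides the rank w.h.p. on the event $|g_r/s-1|>\eta$. Letting $\eta\downarrow0$ proves the claim.

• Here $d_j/\varepsilon\to0$ in probability for fixed $j$, and $d_{\lceil\log^2n\rceil}\to0$ in probability by (G1) and (G2). Theorem 2 yields the two-sided bound, with absolute constants because the rate in (A) is $C\sqrt\delta$. Under the additional hypothesis, Theorem 1 gives $\mu^2/\lambda_1=1-\varepsilon/6+o_P(\varepsilon)$, while $\nu^2/\lambda_1=1-o_P(\varepsilon)$.

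• It suffices to consider sequences with $m/n^{1/3}\to\tau\in[0,\infty]$. If $\tau<\infty$, then $n_k/m=n/m^2\to\infty$ and the first item applies. If $\tau=\infty$, the second one does. ∎

The limit law is computable: the distribution of $\xi_1-\xi_2$ has been determined by Witte *et al.* (2013).

## 5. CONCLUSIONS

For Gaussian plants with equal full blocks, the rank one test of Scherer (2003) succeeds w.h.p. precisely if the number of blocks is $o(n^{1/3})$. In this range the LMI relaxation delivers the structured singular value itself. Far above the threshold it is w.h.p. conservative, by a relative amount of the order of the reciprocal block size. The cause of the transition is that scaling shifts the leading singular value against the others by an amount of order $m/n$, and exactness is lost once this shift closes the spectral gap.

All results are asymptotic and concern a single frequency. We make no claim about real or repeated blocks. Exactness has been proved only if every block is large compared with $m$.

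## 6. AUXILIARY RESULTS

We rely on four standard facts.

**Concentration.** If a real function $F(U,V)$ has Lipschitz constant $b$ with respect to the Frobenius norm, then

$$\mathbb P(|F-\mathbb EF|>u)\le Ce^{-cnu^2/b^2} \tag{13}$$

(Meckes, 2019, Theorem 5.17). For $F\ge0$ one can replace $\mathbb EF$ by $(\mathbb EF^2)^{1/2}$. Define $\rho(p)\in\mathbb R^m$ by

$$\rho_k(p)=\|E_kp\|-\sqrt{\pi_k}\,\|p\|.$$

For a unit vector $x$, (13) gives $\mathbb E\rho_k(Ux)^2\le C/n$ and $\mathbb E\rho_k(Ux)^4\le C/n^2$.

**Moments.** For unit vectors $x,z$, the fourth moments of a Haar unitary matrix give

$$\operatorname{Cov}\big(\|E_kUx\|^2,\|E_kUz\|^2\big)=\pi_k(1-\pi_k)\frac{n|x^*z|^2-1}{n^2-1}. \tag{14}$$

Every entry of $U^*E_kU-\pi_kI$ has second moment at most $2\pi_k/n$.

**Nets.** The unit sphere of $\mathbb R^N$ has a $1/4$-net with at most $9^N$ points. Consider a function of two unit vectors that is linear in each argument, or a quadratic form in each. Its maximal modulus is at most four times that on a product of such nets.

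**Chaining.** Let $X_x$ be a centered process on a bounded set in $\mathbb R^N$ containing $0$. Suppose that $X_0=0$ and that $X_x-X_z$ has subgaussian norm at most $b\|x-z\|$. Then $\sup|X_x|\le Cb(w+u\varrho)$ with probability at least $1-2e^{-u^2}$, where $w$ is the Gaussian width and $\varrho$ the radius of the set. This is Talagrand's comparison inequality (Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

The first lemma adapts an argument of Schechtman (2006) from Gaussian to unitary matrices.

**Lemma 4.** Let $f:\mathbb C^n\times\mathbb C^n\to\mathbb R$ have an absolutely bounded Lipschitz constant, and let $f(\zeta p,\zeta q)=|\zeta|f(p,q)$ for $\zeta\in\mathbb C$. Put $\bar f=\mathbb Ef(Ue_1,Ve_1)$ and let $R>0$ be deterministic. With probability at least $1-2e^{-u^2}$, all $x\in\mathbb C^n$ satisfy

$$\big|f(Ux,Vx)-\bar f\,\|x\|\big|\le\frac C{\sqrt n}\Big(\sqrt{\operatorname{Tr}R^{-1}}+u\sqrt{\|R^{-1}\|}\Big)\sqrt{x^*Rx}.$$

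**Proof.** Let $X_x=f(Ux,Vx)-\bar f\|x\|$. We claim that $X_x-X_z$ has subgaussian norm at most $C\|x-z\|/\sqrt n$.

Suppose first that $\|x\|=\|z\|$. Multiplying $z$ by a phase we can assume $z^*x\ge0$, which preserves $X_z$ and does not increase the distance. Then $p=(x+z)/2$ and $v=(x-z)/2$ are orthogonal. Given $Up$ and $Vp$, the vectors $Uv$ and $Vv$ are independent and uniform on spheres of radius $\|v\|$ in complex dimension $n-1$. The increment is an odd Lipschitz function of this pair, so (13) proves the claim.

If $\|x\|<\|z\|$, put $z'=\|x\|z/\|z\|$. Then $\|x-z'\|\le\|x-z\|$ and $X_z-X_{z'}=(\|z\|-\|x\|)X_{z/\|z\|}$. The claim follows from the first case and (13).

Now apply chaining to the ellipsoid $x^*Rx\le1$, whose width is at most $(2\operatorname{Tr}R^{-1})^{1/2}$, and use homogeneity. ∎

The next two lemmas use the hypotheses of Theorem 1 and the notation from Step 1 of its proof.

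**Lemma 5.** Partition $Q$ into blocks $Q_{ij}$ after the first $K$ indices. For fixed $L$, w.h.p. $Q_{22}<0$ on $\mathcal B$, and $S=Q_{11}-Q_{12}Q_{22}^{-1}Q_{21}$ satisfies (6) uniformly on $\mathcal B$.

**Proof.** For a fixed unit $y\in\mathbb C^K$, (13) shows that $|\rho_k(U_1y)|>\eta\sqrt{\pi_k}$ has probability at most $Ce^{-c\eta^2n_k}$. A union bound over $k$ and over a net involves $e^{O(m)}$ events. Since $\min_kn_k/m\to\infty$, we get

$$\max_k\|\pi_k^{-1}U_1^*E_kU_1-I\|=o_P(1). \tag{15}$$

Because $\sum\pi_kt_k=0$ and $\sum\pi_k|t_k|\le|T|$, this implies

$$\|U_1^*TU_1\|=o_P(1)|T|,\qquad U_1^*T^2U_1=|T|^2(I+o_P(1)), \tag{16}$$

uniformly on $\mathcal T$. The same statements hold for $V_1$.

*Upper block.* We have $\|\Sigma_1-I\|\le\sqrt\varepsilon$ by (4). Hence (16) gives

$$Q_{11}=\theta I-D_1+\mathcal A(T)+o_P(\varepsilon).$$

*Lower block.* Apply Lemma 4 with $R=D+\varepsilon I$ and $f(p,q)=\|\rho(p)\|+\|\rho(q)\|$. We have $\bar f\le C\sqrt\varepsilon$ and $\operatorname{Tr}R^{-1}\le n(\chi+1)$. Therefore

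$$\|\rho(Ux)\|+\|\rho(Vx)\|\le O_P(1)\sqrt{x^*Rx}\quad\text{for all }x. \tag{17}$$

Since $T$ has trace zero, every $p\in\mathbb C^n$ satisfies

$$|p^*Tp|=\Big|\sum_kt_k\big(2\sqrt{\pi_k}\,\|p\|\rho_k(p)+\rho_k(p)^2\big)\Big|\le2|T|\,\|p\|\,\|\rho(p)\|+\|T\|\,\|\rho(p)\|^2 .$$

Let $x$ be supported on the indices $j>K$, so that $\|x\|^2\le x^*Rx/(h_n\varepsilon)$. Use the last inequality for $p=Vx$ and $p=U\Sigma x$, and note that $\Sigma R\Sigma\le R$. By (5) and (17), both terms are $o_P(1)\,x^*Rx$ on $\mathcal B$. So is $(\theta+\varepsilon)\|x\|^2$. With $G=(D_2+\varepsilon I)^{-1}$ we conclude

$$-G^{1/2}Q_{22}G^{1/2}=I+o_P(1).$$

*Off-diagonal block.* We have $\|G\|\le1/(h_n\varepsilon)$. By (5),

$$G^{1/2}Q_{21}=B(T)+o(\sqrt\varepsilon),\qquad B(T)=G^{1/2}\big(\Sigma_2U_2^*TU_1\Sigma_1-V_2^*TV_1\big).$$

Condition on $U_1,V_1$ for which the errors in (16) are bounded by a deterministic null sequence. Then $U_2$ and $V_2$ are fixed isometries multiplied by independent Haar unitary matrices of size $n-K$. Fix $|T|=\|y\|=1$. The vectors $U_2^*TU_1\Sigma_1y$ and $V_2^*TV_1y$ are independent and uniform on spheres, with radii $1+o(1)$ by (16). Hence the conditional mean of $\|B(T)y\|^2$ is

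$$\frac{1+o(1)}{n-K}\operatorname{Tr}G(\Sigma_2^2+I)=\chi+o(1).$$

Here we used that the indices $2\le j\le K$ contribute at most $2a_n(\sqrt\varepsilon)$ to $\chi$.

As a function of the two Haar matrices, $\|B(T)y\|$ has Lipschitz constant at most $C\|G\|^{1/2}$. By (13), it deviates from its root mean square by more than $\eta$ with probability at most $Ce^{-c\eta^2h_nm}$. Nets for $T$ and $y$ contain $e^{O(m)}$ pairs, and $h_n\to\infty$. Applying the net bound to $\|B(T)y\|^2-\chi|T|^2\|y\|^2$ gives

$$B(T)^*B(T)=|T|^2(\chi I+o_P(1))$$

uniformly on $\mathcal T$. The three block estimates together prove (6). ∎

**Lemma 6.** If $m\to\infty$, then $\mathcal A\mathcal A^*(Y)=2\varepsilon Y+o_P(\varepsilon)$ uniformly over all $K\times K$ densities $Y$.

**Proof.** For $y\in\mathbb C^K$ define $a(y),b(y)\in\mathbb R^m$ by

$$a_k(y)=\frac{\|E_kU_1y\|^2-\|E_kV_1y\|^2}{\sqrt{\pi_k}},\qquad b_k(y)=\|E_kU_1y\|-\|E_kV_1y\|.$$

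Then $\mathcal A^*(yy^*)=\sum_k\pi_k^{-1/2}a_k(y)E_k$, and hence $z^*\mathcal A\mathcal A^*(yy^*)z=a(y)^Ta(z)$. By the spectral decomposition of $Y$ it suffices to show

$$a(y)^Ta(z)=2\varepsilon|y^*z|^2+o_P(\varepsilon) \tag{18}$$

uniformly for unit vectors $y,z$. It is enough to do this on a product of nets, which has $9^{4K}=e^{o(m)}$ elements by (4).

By (14),

$$\mathbb E\,a(y)^Ta(z)=2(m-1)\frac{n|y^*z|^2-1}{n^2-1}=2\varepsilon|y^*z|^2+o(\varepsilon).$$

Moreover $a_k(y)-2b_k(y)=(\rho_k(U_1y)^2-\rho_k(V_1y)^2)/\sqrt{\pi_k}$, so that

$$\mathbb E\|a(y)-2b(y)\|^2\le\sum_k\frac{C}{nn_k}=o(\varepsilon).$$

Thus $4\,\mathbb E\,b(y)^Tb(z)=2\varepsilon|y^*z|^2+o(\varepsilon)$.

The functions $F_\pm=\|b(y)\pm b(z)\|$ have Lipschitz constant at most $C$ in $(U,V)$ and root mean squares $O(\sqrt\varepsilon)$. They deviate from the latter by more than $\eta\sqrt\varepsilon$ with probability at most $Ce^{-c\eta^2m}$. Since $4b(y)^Tb(z)=F_+^2-F_-^2$, a union bound proves (18) on the nets with $2b$ in place of $a$. Finally, (15) gives $a_k(y)=(2+o_P(1))b_k(y)$ uniformly in $k$ and in unit vectors $y$. ∎

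The last lemma compresses several copies of $H$ to an $m\times m$ matrix. The use of copies of $H$ to approach $\nu$ goes back to the lifting technique of Bercovici *et al.* (1994).

**Lemma 7.** Let $m\to\infty$, with arbitrary $\Sigma$ and arbitrary block sizes. Then w.h.p. $\mu\ge1-C\varepsilon$. If $q$ is fixed, $\varepsilon\to0$ and $d_q\to0$, then w.h.p. $\nu\ge1-C(\varepsilon/q+d_q)$, with $C$ independent of $q$.

**Proof.** For the first statement take $q=1$. We can assume that $\varepsilon$ is below a small absolute constant, since the bound is otherwise trivial for large $C$.

Partition $U,V,\Sigma$ after the first $q$ indices. Let $H$ act by left multiplication on $\mathbb C^{n\times q}$, equipped with the Frobenius inner product. Define isometries from $\mathbb C^m$ into this space by

$$\mathcal Ue_k=\frac{E_kU_1}{\|E_kU_1\|_F},\qquad \mathcal Ve_k=\frac{E_kV_1}{\|E_kV_1\|_F},$$

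and put $\hat H=\mathcal U^*H\mathcal V$. For every multiplier $P>0$, the matrix $\mathcal U^*P^{1/2}HP^{-1/2}\mathcal V$ is similar to $\hat H$. Hence each eigenvalue $z$ of $\hat H$ satisfies $|z|\le\nu$. If $q=1$ and $\hat Hx=zx$, then $w=\mathcal Vx$ satisfies $\|E_kHw\|\ge|z|\,\|E_kw\|$ for all $k$, so that even $|z|\le\mu$.

Let $\alpha,\beta\in\mathbb R^m$ be the unit vectors with $\mathcal U\alpha=U_1/\sqrt q$ and $\mathcal V\beta=V_1/\sqrt q$. Put $e=\alpha-\beta$ and $N=\hat H-\alpha\beta^T$. Applying (13) first to the entries of $e$ and then to its norm, we get $\|e\|^2\le C\varepsilon/q$ w.h.p. From $HV_1=U_1\Sigma_1$ and $H^*U_1=V_1\Sigma_1$ we obtain

$$\|N\beta\|\le d_q,\qquad\|N^*\alpha\|\le d_q .$$

We claim that w.h.p. $\|N\|\le1/4$. To see this, compress the three terms in

$$H=U_1V_1^*+U_1(\Sigma_1-I)V_1^*+U_2\Sigma_2V_2^* .$$

The second term contributes at most $d_q$.

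For the third term, condition on $U_1,V_1$. Its compression, evaluated on two fixed unit vectors, has mean zero and a bounded Lipschitz constant in the remaining Haar matrices. By (13) and nets, its norm is at most $C\sqrt\varepsilon$ w.h.p.

The compression of the first term is $(U_1^*\mathcal U)^*(V_1^*\mathcal V)$. The map $U_1^*\mathcal U$ sends $e_k$ to $M_k/\sqrt{\operatorname{Tr}M_k}$, where $M_k=U_1^*E_kU_1$. The component of this image along $I/\sqrt q$ is $\alpha_k$. These components and their counterparts for $V$ produce exactly $\alpha\beta^T$. For $q=1$ nothing else remains. In general, the trace-free part $M_k^\circ$ of $M_k$ satisfies

$$\frac{\|M_k^\circ\|_F^2}{\operatorname{Tr}M_k}\le\frac2{\pi_k}\|M_k-\pi_kI\|_F^2 .$$

This is clear if $\operatorname{Tr}M_k\ge\pi_k/2$. Otherwise the left side is at most $\pi_k/2$ and the right side is at least $\pi_k/2$. The sum of the right sides over $k$ has mean at most $4q^2\varepsilon$, and the same holds for $V$. The remainder is therefore $o_P(1)$ if $\varepsilon\to0$. This proves the claim.

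For $|z-1|\le1/2$ we now have $\|(zI-N)^{-1}\|\le4$. Define

$$\psi(z)=z\,\beta^T(zI-N)^{-1}\alpha=\beta^T\alpha+(\alpha-e)^TN(zI-N)^{-1}e+\beta^T(zI-N)^{-1}N\beta .$$

Since $\beta^T\alpha=1-\|e\|^2/2$, we get

$$|\psi(z)-1|\le C(\|e\|^2+d_q)\le1/2 .$$

By Brouwer's theorem $\psi$ has a fixed point $z$ in this disk. Then $\beta^T(zI-N)^{-1}\alpha=1$, and so $(zI-N)^{-1}\alpha$ is an eigenvector of $\hat H$ with eigenvalue $z$. This eigenvalue satisfies $|z|\ge1-C(\varepsilon/q+d_q)$. Since $d_1=0$, both statements follow. ∎
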